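# Privacy-Preserving Data Release Without Seed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The release mechanisms in Privacy-Preserving Adversarial Networks are driven by random seed noise, because deterministic mechanisms can be suboptimal. We determine how much extra distortion is needed to do without it. If the mechanism observes the sensitive data, then any randomized release with mean squared error $\delta$ can be replaced by a deterministic one with error $(2+\epsilon)\delta$ and $\log(1/\epsilon)+O(1)$ nats of additional mutual information leakage. Both the factor 2 and the logarithmic term are optimal. If the mechanism observes only the useful data, the critical factor is exactly 3. The bounds hold for all finite data models, and do not depend on the dimension, the alphabet sizes, or the rate of the release.

## I. Introduction

A data release mechanism maps an observation $W$ to a release $Z$ that should be close to useful data $Y$ and say little about sensitive data $X$. Tripathy, Wang and Ishwar [1] train such mechanisms as neural networks $Z=f_\theta(W,U)$, where $U$ is seed noise. This extra input is a main point of departure from earlier adversarial methods [2], [3], whose learned maps are deterministic. Yet the optimal release that [1, Prop. 3] derives for fully observed scalar Gaussian data ignores the seed. We ask what the seed is worth in general.

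It can be worth a great deal. Suppose that a record has one missing entry, and the secret is which entry is missing. Random imputation can hide this perfectly. A deterministic mechanism must send the whole probability of each input to a single output, and a heavy input stands out among light ones. We show that a constant fraction of the secret can then leak.

The natural remedy is to merge inputs into larger cells, at some cost in distortion. It is not evident that a bounded cost suffices, since the probabilities of the inputs may range over arbitrarily many scales. We show that it does. The exact cost depends on which of the two observation models of [1] is used: full data (FD), where $W=(X,Y)$, or useful data only (UD), where $W=Y$.

### A. Related Work

The tradeoff that we study originates in [4], [5]. The observation models are compared, for randomized mechanisms, in [6].

The closest earlier result is the strong functional representation lemma of Li and El Gamal [7], which builds on [8], [9] and has been applied to privacy in [10]. It writes $Z=\Phi(W)$ for an independent random function $\Phi$ with
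$$I(W;\Phi|Z)\le\log(1+I(W;Z))+O(1).$$
Since $I(X;Z|\Phi)\le I(X;Z)+I(W;\Phi|Z)$, this bounds the cost of fixing the seed at unchanged distortion. Li [11] recently found the optimal constant in the lemma. Flamich et al. [12] characterized the cost of simulating each individual channel to within one nat.

These overheads are unbounded, even for perfectly private releases, because $I(W;Z)$ can be arbitrarily large when $I(X;Z)=0$. We obtain bounded overheads by changing the channel before fixing the seed. Our rounding step is a variant of the Poisson construction of [7]. As in [11], [12], its analysis uses the arrival times.

Posterior sampling is known to double squared error [13], and the role of randomness in compression under a realism constraint is studied in [14], [15]. Our mechanisms also resample from posteriors, but they must be biased toward heavier inputs. The resulting paths of length two and three recall the rerouting arguments used for center and supplier problems [16].

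### B. Contributions and Paper Outline

Let $\Delta(C)$ be the worst-case excess leakage of the best deterministic mechanism when it is given $C$ times the distortion budget. For $0<\epsilon\le1$ we prove the following.

| Observation | Unbounded excess | Bounded excess |
|---|---|---|
| Full data | $\Delta(C)=\infty$ for $C\le2$ | $\Delta(2+\epsilon)=\log(1/\epsilon)+O(1)$ |
| Useful data only, or arbitrary | $\Delta(C)=\infty$ for $C<3$ | $\Delta(3+\epsilon)\le2\log(1/\epsilon)+O(1)$ |

We also show that the factor $2+\epsilon$ suffices for every observation model if the excess may be logarithmic in the leakage itself.

Section II sets up the problem and three tools. Section III states the results. All proofs are in the appendices.

## II. Problem Formulation and Derandomization Methods

### A. Randomized and Deterministic Tradeoffs

The triple $(W,X,Y)$ takes finitely many values, and $Y$ lies in a Euclidean space of any dimension. Logarithms are natural, and $O(1)$ denotes a quantity bounded by an absolute constant. For a feasible budget $\delta$, let
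$$\pi(\delta)=\min\{I(X;Z):\ (X,Y)\leftrightarrow W\leftrightarrow Z,\ \ \mathbb E\|Y-Z\|^2\le\delta\}.$$
Let $\pi_{\rm det}(\delta)$ be the same minimum over releases $Z=f(W)$. For $C\ge1$, we define $\Delta(C)$ as the supremum of $\pi_{\rm det}(C\delta)-\pi(\delta)$ over all feasible $\delta$ and all data models with the given type of observation.

Two standard reductions apply.

- Replacing $Z$ by $\mathbb E[Y|Z]$ increases neither leakage nor distortion. Both are then averages of continuous functions of the posterior of $W$. By Carathéodory's theorem, the minimum and its Lagrangian version are attained by finite-valued releases.
- Replacing $Y$ by $y(W)=\mathbb E[Y|W]$ subtracts the same nonnegative constant from every distortion. We may therefore assume $Y=y(W)$ when proving upper bounds.

We write $p$ for probabilities under the data model and a given finite-valued release $Z$, and $P$ for probabilities involving further variables. Put $r(w,z)=p(z|w)/p(z)$ and $r(x,z)=p(z|x)/p(z)$. Then $\mathbb E\log r(X,Z)=I(X;Z)$, and the Markov chain gives
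$$r(w,z)\,p(w|x)\le r(x,z).\tag{1}$$

For positive random variables, $A\lesssim B$ means $\mathbb E\log^+(A/B)=O(1)$. This relation is transitive, respects sums and products, and is implied by $\mathbb E[A/B]=O(1)$. We say that it holds on an event if it holds with the expectation restricted to that event.

### B. Rounding a Channel

A *mixture* is a distribution on finitely many deterministic mechanisms. Its leakage and distortion are the averages of theirs.

**Lemma 1.** Let $V$ be finite-valued, with $X\leftrightarrow W\leftrightarrow(Z,V)$. Let $\mu,\nu$ be positive functions with $\sum_v\nu(v)\le1$, and let $\Gamma$ be a positive finite-valued random variable. Suppose that

- (A) $P(V|W)\lesssim\mu(V)$,
- (B) $P(V|X)\lesssim\Gamma\,r(X,Z)\,\nu(V)$,
- (C) $\mu(V)\,p(W|X)\lesssim\Gamma\,r(X,Z)\,\nu(V)$.

Then, for any function $g$, some mixture has distortion $\mathbb E\|Y-g(V)\|^2$ and leakage at most $I(X;Z)+\mathbb E\log\Gamma+O(1)$.

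One should think of $\nu(v)/\mu(v)$ as the mass of a cell labeled $v$. Condition (A) says that cells of this mass can be formed, and (B) says that the label is private. Condition (C) says that the cell is heavy enough to hide the input.

**Lemma 2.** If a mixture has distortion at most $D$ and leakage at most $L$, then $\pi_{\rm det}(D)\le L+2$.

### C. Resampling the Release

To meet (C), we move each input to a neighbor that supports a cell at least as heavy. An arbitrary move of this kind could align the errors of successive steps. The next lemma prevents this.

**Lemma 3.** Let a finite set with distribution $p$ be partitioned into fibers, and give each element a real key. Let $N\ge2$ and $\rho=N/(N-1)$. There is a Markov kernel
$$T(e,e')=G(e,e')\,p(e'\mid\text{fiber of }e)$$
with the following properties, where $E\sim p$ and $E'\sim T(E,\cdot)$.

1. The key of $E'$ is at most that of $E$.
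2. The law of $E'$ is at most $\rho\,p$ pointwise.
3. $G(E,E')\lesssim N$.
4. Every vector-valued function $\xi$ satisfies $2\langle\xi,T\xi\rangle\ge\max\{\|T\xi\|^2,\|T^*\xi\|^2\}$ in $L^2(p)$.

## III. Optimum Distortion Factors for Deterministic Mechanisms

Throughout this section, $0<\epsilon\le1$.

### A. Full Data

**Proposition 1.** (Full Data: achievability) If $X$ is a function of $W$, then
$$\pi_{\rm det}((2+\epsilon)\delta)\le\pi(\delta)+\log(1/\epsilon)+O(1).$$

**Proposition 2.** (Full Data: converse) For every $\epsilon$ there are a budget $\delta$ and a data model, with $W=Y$ and $X$ a function of $Y$, such that
$$\pi(\delta)=0,\qquad\pi_{\rm det}((2+\epsilon)\delta)\ge\log(1/\epsilon)-3.$$
The same model satisfies $\pi_{\rm det}(C\delta)\ge(2-C)H(X)/16-1$ for $1\le C<2$.

The proofs are in Appendices B-A and B-B. The model is the missing-entry example of the introduction, and it belongs to both observation classes. Letting $\epsilon\to0$ gives $\Delta(2)=\infty$.

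### B. Useful Data Only and General Observations

**Proposition 3.** (General observation: achievability) Every data model satisfies
$$\pi_{\rm det}((3+\epsilon)\delta)\le\pi(\delta)+2\log(1/\epsilon)+O(1),\tag{2}$$
$$\pi_{\rm det}((2+\epsilon)\delta)\le\pi(\delta)+\log(1+\pi(\delta))+\log(1/\epsilon)+O(1).\tag{3}$$

The proof is in Appendix B-C. When $\pi(\delta)=0$, the bound (3) matches Proposition 2. One might therefore expect the term $\log(1+\pi(\delta))$ to be removable, as it is for full data. It cannot be replaced by a constant at any factor below 3.

**Proposition 4.** (Useful Data only: converse) For every $C\in[1,3)$ and every integer $k\ge2$, there is a data model with $W=Y$ such that
$$\pi_{\rm det}(C)-\pi(1)\ge\frac{3-C}{24}\log k-2.$$

The proof is in Appendix B-D. It adds a second secret to the missing-entry example. Imputing a rare symbol exposes the first secret, and imputing a common one exposes the second. The two effects are tuned to cancel, so that a deterministic mechanism gains nothing by favoring common symbols.

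### C. Other Distortion Metrics

All four propositions also hold for Hamming distortion on binary strings, when $Y$ is a function of $W$.

For the converses, $Y$ and the randomized release are binary vectors, after scaling and repeating coordinates in the case of Proposition 2. Restricting deterministic mechanisms to binary outputs cannot help them.

The upper bounds hold for any finite metric space containing the values of $Y$ and the permitted releases. This includes the probability of error used in [1]. The triangle inequality replaces each squared error calculation and gives the same bound, provided that one takes $g(V)=Z$ in the "near" case of Appendix B-A.

## IV. Conclusion

Up to a bounded amount of leakage, seed noise is worth a factor of 2 in distortion to a mechanism that sees the secret, and a factor of 3 to one that does not. For full data we also found the exact rate at which the excess leakage diverges at the threshold.

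For useful data only, we have not determined whether $\Delta(3)$ is finite or whether the coefficient 2 in (2) is optimal. Our results concern the existence of deterministic mechanisms, and give no bound on the size of a network that implements them. Because of the additive constants, the upper bounds are informative mainly for secrets of large entropy.

## Appendix A. Proofs of Lemmas

We use the bound $I(X;K)\le\mathbb E\log[P(K|X)/Q(K)]$, valid for any distribution $Q$.

### A. Proof of Lemma 1

By (A)–(C), it suffices to achieve leakage at most
$$\mathbb E\log\frac{P(V|X)+\mu(V)p(W|X)}{\nu(V)}+2\,\mathbb E\log^+\frac{P(V|W)}{\mu(V)}+3.\tag{4}$$

Suppose first that $P(v|w)\le\mu(v)$ for all $v,w$. Take a Poisson process $(t_i,V_i)$ on $[0,\infty)$, independent of the data, in which the mark $v$ arrives at rate $\mu(v)$. Attach to point $i$ a set $A_i$ that contains each $w$ independently with probability $P(V_i|w)/\mu(V_i)$. Let $K(w)$ be the first $i$ with $w\in A_i$, and release $g(V_{K(w)})$. Each realization of the process defines a deterministic mechanism.

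Points with mark $v$ whose set contains $w$ arrive at rate $P(v|w)$. Hence $V_{K(w)}\sim P(\cdot|w)$, which gives the stated distortion. Also, $t_{K(w)}$ is exponential with mean 1.

Let $R_i=e^{-t_i}\nu(V_i)/\mu(V_i)$, so that $\mathbb E\sum_iR_i=\sum_v\nu(v)\le1$. For each realization take $Q(i)\propto R_i$. With $K=K(W)$, the average leakage is at most
$$\mathbb E\log\frac{p(A_K|X)}{R_K}+\mathbb E\log\sum_iR_i\le\mathbb E\log\frac{\mu(V_K)\,p(A_K|X)}{\nu(V_K)}+1.$$
Given $(X,W,V_K)=(x,w,v)$, each $w'\ne w$ still belongs to $A_K$ with probability $P(v|w')/\mu(v)$. The conditional mean of $p(A_K|x)$ is thus at most $p(w|x)+P(v|x)/\mu(v)$. By Jensen's inequality, the leakage is at most the first term of (4) plus 1.

In general, let $B=\lfloor\log_2^+(P(V|W)/\mu(V))\rfloor$. Apply the special case to the label $(V,B)$, with the functions $2^{B+1}\mu(V)$ and $2^{-B-1}\nu(V)$. The fraction in the first term grows by a factor of at most $4^{B+1}$. Since $1+\log4<3$, this proves (4). ∎

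### B. Proof of Lemma 2

Minimizing leakage over the weights of the mixture is a linear program with one distortion constraint. So, as in [7], two mechanisms $f_1,f_2$ suffice. Put $Z_j=f_j(W)$ and
$$c_j(w)=\mathbb E\Big[\log\frac{P(Z_j|X)}{P(Z_j)}\,\Big|\,W=w\Big]\ge\mathbb E[\log p(w|X)\mid W=w]\ge\log p(w).$$

Now allow a separate weight $\theta(w)\in[0,1]$ on $f_1$ for each $w$. Minimize $\sum_wp(w)[\theta(w)c_1(w)+(1-\theta(w))c_2(w)]$ subject to the corresponding distortion being at most $D$. The value is at most $L$, and an optimal vertex has at most one fractional coordinate $w_0$.

For $w\neq w_0$, release $f_j(w)$ with the selected $j$. For $w_0$, release $y(w_0)$. The distortion is at most $D$.

This release is a function of a label equal to $(j,f_j(w))$, or to $*$ at $w_0$. Take $Q(j,z)=P(Z_j=z)/3$ and $Q(*)=1/3$. Given $x$, the label $(j,z)$ has probability at most $P(Z_j=z|x)$. The leakage is therefore at most $L+\log3-p(w_0)\log p(w_0)<L+2$. ∎

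### C. Proof of Lemma 3

It suffices to treat one fiber. Represent its elements by consecutive subintervals of $[0,1]$, in increasing order of key, with lengths equal to their probabilities. Let $U$ be uniform, and given $U=u$ draw $U'$ with density
$$k(u,s)=Ns^{N-1}u^{-N},\qquad0<s<u.$$
Let $E,E'$ be the elements containing $U,U'$. Then $G$ is the average of $k$ over the corresponding rectangle.

Property 1 is clear. Property 2 follows from $\int_s^1k(u,s)\,du\le\rho$. For property 3, convexity of $x\log^+(x/N)$ and the bound $k\le N/u$ give
$$\mathbb E\log^+(G/N)\le\mathbb E\log^+(k(U,U')/N)\le\mathbb E\log(1/U)=1.$$

For property 4, regard $\xi$ as a step function, and form the weighted Hardy averages
$$g(u)=\int_0^uk(u,s)\xi(s)\,ds,\qquad h(s)=\int_s^1k(u,s)\xi(u)\,du.$$
Both are bounded, $h(1)=0$, and almost everywhere
$$\xi=g+\frac{ug'}N=\Big(1-\frac1N\Big)h-\frac{uh'}N.$$
Integration by parts gives
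$$\langle\xi,g\rangle=\Big(1-\frac1{2N}\Big)\|g\|^2+\frac{|g(1)|^2}{2N},\qquad\langle\xi,h\rangle=\Big(1-\frac1{2N}\Big)\|h\|^2.$$
Both left sides equal $\langle\xi,T\xi\rangle$. Finally, $T\xi$ and $T^*\xi$ are the orthogonal projections of $g$ and $h$ onto step functions. ∎

## Appendix B. Proofs of Propositions

An *edge* is a pair $(w,z)$ with $p(w,z)>0$, and its error is $\xi(w,z)=y(w)-z$.

Suppose that, given $(W,Z)=(w,z)$, we draw $W'$ with probability $G\,p(w'|z)$, where $G$ depends on $(w,z,w')$. Then
$$P(W'|W)\lesssim G\,p(W')\,r(W',Z),\qquad P(W'|X)\lesssim G\,p(W')\,r(X,Z).\tag{5}$$
Indeed, $G$ cancels in the expectation of each left side divided by its right side. The two expectations are at most
$$\sum_{w,z,w'}p(w,z)P(w'|w)=1\qquad\text{and}\qquad\sum_{x,z,w'}p(x)p(z)p(w'|z)\frac{P(w'|x)}{p(w')}=1.$$

### A. Proof of Proposition 1

Fix $\lambda>0$ and let $\Lambda=(2+\epsilon)\lambda$. Let $Z$ minimize $I(X;Z)+\Lambda\,\mathbb E\|Y-Z\|^2$, with leakage $I'$ and distortion $\delta'$. Write $d=\|\xi\|^2$.

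*Optimality condition.* Let $x$ be the secret determined by $w$. Shifting mass between two edges at $w$ cannot improve the objective to first order, so $\log r(x,z)+\Lambda d(w,z)$ is the same on all edges at $w$. Hence there is a function $L(w)$ such that on every edge
$$e^{L(w)-\Lambda d(w,z)}p(w|x)=r(x,z),\qquad r(w,z)\le e^{L(w)-\Lambda d(w,z)}.\tag{6}$$
The inequality follows from (1). This is the only use of the full data assumption.

*Construction.* Give each edge the labels
$$a=\lfloor\Lambda d\rfloor+1,\qquad\beta=\lfloor3L(w)/a\rfloor,\qquad\kappa=(a,\ \beta\bmod4).$$
Let $M=\mathbb Ea$, so that $1\le M\le1+\Lambda\delta'$. For fixed $z$ and $\kappa$, let $P_\beta$ be the probability under $p(\cdot|z)$ of the block with labels $(\kappa,\beta)$. Put $F_\beta=\sum_{\beta'\le\beta}P_{\beta'}$.

Given $(W,Z)$, draw $W'$ from $p(\cdot|Z)$, conditioned on having the same $\kappa$ and a label $\beta'\le\beta$.

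- If $\beta'<\beta$ (the *far* case), set $V=W'$ and $g(V)=y(W')$.
- If $\beta'=\beta$ (the *near* case), set $V=(Z,a,\beta)$ and $g(V)=\mathbb E[Y|Z,a,\beta]$.

Let $s=\mathbb E[a\mathbf 1_{\rm near}]$.

*Distortion.* Let $\bar\xi_\beta$ be the mean error in a block. Expanding the square in each case gives
$$\mathbb E\|Y-g(V)\|^2=\delta'+\mathbb E[d(W',Z)\mathbf 1_{\rm far}]-\sum_{z,\kappa}p(z)\sum_{\beta,\beta'}\frac{P_\beta P_{\beta'}\langle\bar\xi_\beta,\bar\xi_{\beta'}\rangle}{\max(F_\beta,F_{\beta'})}.$$
The off-diagonal terms are the cross terms of the far case. The diagonal terms come from recentering in the near case. The matrix $\min(1/F_\beta,1/F_{\beta'})$ is positive semidefinite, and $d(W',Z)\le a/\Lambda$. Therefore
$$\mathbb E\|Y-g(V)\|^2\le\delta'+(M-s)/\Lambda.\tag{7}$$

*Leakage.* The weights $q(\kappa)=e^{-a/M}/(4M)$ sum to at most 1. For fixed $z$ and $\kappa$, the blocks with $F_\beta\le u$ have total mass at most $u$. Thus $\Pr[F_\beta\le tq(\kappa)]\le t$ for all $t>0$, and
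$$1/F_\beta\lesssim1/q(\kappa)\lesssim M.$$
We check (A)–(C) with $\Gamma=M\exp(a\mathbf 1_{\rm near}/3)$.

In the far case, take $\nu(w')=p(w')/2$ and $\mu(w')=Me^{L(w')}p(w')$. Conditions (A) and (B) follow from (5) with $G=1/F_\beta$, and from (6). Since $\beta'\le\beta-4$, we have
$$L(W')\le L(W)-a\le L(W)-\Lambda d(W,Z).$$
So (6) also gives (C).

In the near case, for $v=(z,a,\beta)$, take
$$\nu(v)=\frac{P(v)}2=\frac{p(z)P_\beta^2}{2F_\beta},\qquad\mu(v)=\frac{p(z)P_\beta}{F_\beta}\,e^{a(\beta+1)/3-a+1}.$$
For $w$ in the block, $P(v|w)=p(z)r(w,z)P_\beta/F_\beta\le\mu(v)$ by (6), which is (A). Using $a\beta/3\le L(w)$ and (6) again,
$$\frac{P(v|x)}{\nu(v)}\le\frac{2r(x,z)}{P_\beta},\qquad\frac{\mu(v)p(w|x)}{\nu(v)}\le\frac{2e^{a/3+1}r(x,z)}{P_\beta}.$$
Since $\mathbb E[\mathbf 1_{\rm near}F_\beta/P_\beta]=1$, we have $1/P_\beta\lesssim1/F_\beta\lesssim M$ on the near event. This gives (B) and (C).

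*Conclusion.* Lemma 1 yields a mixture with the distortion (7) and leakage at most $I'+\log M+s/3+O(1)$. Because $1/3\le\lambda/\Lambda\le1/2$, the distortion saved in the near case pays for the term $s/3$:
$$\begin{aligned}\text{leakage}+\lambda\cdot\text{distortion}&\le I'+2\lambda\delta'+\log(1+3\lambda\delta')+O(1)\\&\le I'+\Lambda\delta'+\log(1/\epsilon)+O(1)\\&\le\pi(\delta)+\lambda(2+\epsilon)\delta+\log(1/\epsilon)+O(1).\end{aligned}$$
The second line uses $1+3x\le(3/\epsilon)e^{\epsilon x}$, and the third uses the optimality of $Z$.

This holds for every $\lambda>0$. Apply linear programming duality to mixtures of the finitely many partitions of the alphabet of $W$, with each cell represented by its mean. We obtain one mixture with distortion at most $(2+\epsilon)\delta$ and leakage at most $\pi(\delta)+\log(1/\epsilon)+O(1)$. Lemma 2 completes the proof. ∎

### B. Proof of Proposition 2

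*The model.* Choose $k$ so large that $1/k+16(1+\log(1/\epsilon))/\log k\le\epsilon$. Let
$$D_1=k^3,\qquad D_{j+1}=D_j^4,\qquad\omega_j=1+j/k.$$
Let $S_1,\dots,S_k,J$ be independent, with $S_j$ uniform on $\{1,\dots,D_j\}$ and $J$ uniform on $\{1,\dots,k\}$. Using orthonormal vectors $e_{j,v}$, set
$$X=J,\qquad W=Y=\sum_{j\ne J}\sqrt{\omega_j}\,e_{j,S_j}.$$
Filling the missing entry uniformly at random gives a release independent of $J$. Thus $\pi(\delta)=0$ for $\delta=\mathbb E\omega_J\in[1,2]$.

*The variance of a cell.* The probability of an input $w$ is proportional to $D_{J(w)}$. For a cell $A$ of a deterministic mechanism, put $|A|=\sum_{w\in A}D_{J(w)}$ and $h=\max\{j:D_j\le|A|\}$. Every member of $A$ has $J\le h$. Let $q=\max_jP(J=j|A)\ge1/k$.

Draw $W_1,W_2$ independently from the cell. Call the pair *bad* in any of these cases:

1. $J_1=J_2$;
2. $J_1=h$ or $J_2=h$;
3. neither of the above holds, and outside $\{J_1,J_2\}$ the records either agree or differ in a single entry, of index below $h$.

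The first two cases have total probability at most $3q$. In the third, given $W_1$, there are at most $k$ choices of $J_2$, at most $D_{h-1}$ choices of the entry at $J_1$, and at most $kD_{h-1}$ choices of the alteration. Each resulting input has weight at most $D_{h-1}$. This case therefore has probability at most $k^2D_{h-1}^3/D_h\le1/k$. In total, $\Pr[\text{bad}]\le4q$.

Every other pair has $\|Y_1-Y_2\|^2\ge\omega_{J_1}+\omega_{J_2}+2\omega_h$, since any two weights sum to more than $\omega_h$. It follows that
$$\operatorname{Var}(Y|A)=\tfrac12\mathbb E\|Y_1-Y_2\|^2\ge\mathbb E[\omega_J|A]+\omega_h-16q.$$

*Averaging over cells.* Let the mechanism have leakage $I$ and distortion $D$. Fano's inequality gives $\log k-H(J|A)\ge q\log k-1$ in each cell. Hence
$$D\ge2\delta+\frac{\mathbb E[h-J]}k-\eta,\qquad\eta=\frac{16(I+1)}{\log k}.\tag{8}$$
If $D\le C\delta$ with $C<2$, then $\eta\ge2-C$. This is the last claim of the proposition.

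If $D\le(2+\epsilon)\delta$, then (8) gives $\mathbb E[h-J]\le k(2\epsilon+\eta)$. A nonnegative integer variable with mean $m$ has entropy at most $1+\log(1+m)$. Since the cell determines $h$,
$$I\ge\log k-H(h-J)\ge-1-\log(1/k+2\epsilon+\eta).$$
Either $I>\log(1/\epsilon)$, or the choice of $k$ gives $1/k+\eta\le\epsilon$ and so $I\ge-1-\log(3\epsilon)$. ∎

### C. Proof of Proposition 3

Let $Z$ attain $\pi(\delta)$, and put $E_1=(W,Z)$. In each part we verify the hypotheses of Lemma 1 and bound the distortion. Lemmas 1 and 2 then give the result.

**Proof of (2).** Take $N=1+4/\epsilon$, so that $\rho=1+\epsilon/4$. Give each edge the level $n=\lfloor\log r(w,z)\rfloor$ and the label $\varphi(w,z)=(z,n)$. Let $\nu(z,n)=p(z)p(n|z)$ be the law of $\varphi(E_1)$, and put $\tau(z,n)=e^n/p(n|z)$.

Apply Lemma 3 twice to the set of edges.

- Move from $E_1$ to $E_2=(W',Z)$, with fibers given by $z$ and key $n$. Call the kernel $T_1$ and its density $G_1$.
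- Move from $E_2$ to $E_3=(W',Z')$, with fibers given by $w$ and key $\tau\circ\varphi$. Call the kernel $T_2$ and its density $G_2$.

The path has probability $p(w,z)\,G_1p(w'|z)\,G_2p(z'|w')$. Set $V=\varphi(E_3)$, $g(V)=Z'$, $\mu=N\tau\nu$ and $\Gamma=N^2$.

For (A), the map $z'\mapsto\varphi(w',z')$ is injective, so $\mathbb E[P(V|W)/(G_2\,p(Z'|W'))]\le1$. Also $G_2\lesssim N$ and $p(Z'|W')\le e\,\tau(V)\nu(V)$.

For (B), we use $G_1G_2\lesssim N^2$ and
$$\mathbb E\frac{P(V|X)}{G_1G_2\,r(X,Z)\,\nu(V)}\le\sum_xp(x)\sum_{w',z'}p(w',z')\frac{P(V=\varphi(w',z')\mid x)}{\nu(\varphi(w',z'))}=1.$$

For (C), summing over the level of $E_2$ gives
$$\mathbb E\frac{\tau(\varphi(E_2))}{G_1e^{n(E_1)}}\le\sum_{j\ge0}e^{-j}<2.$$
Hence $\tau(V)\le\tau(\varphi(E_2))\lesssim Nr(W,Z)$, and (C) follows from (1).

For the distortion, write $\xi_i=\xi(E_i)$, so that $Y-Z'=\xi_1-(\xi_2-\xi_3)$. Properties 2 and 4 of Lemma 3 give
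$$\mathbb E\|\xi_2-\xi_3\|^2\le\rho\big[(1+\rho)\delta-2\langle\xi,T_2\xi\rangle\big]\le(\rho+\rho^2)\delta-\|T_2\xi\|^2.$$
Property 4 also bounds the cross term:
$$\begin{aligned}-2\,\mathbb E\langle\xi_1,\xi_2-\xi_3\rangle&=-2\langle\xi,T_1\xi\rangle+2\langle T_1^*\xi,T_2\xi\rangle\\&\le-\|T_1^*\xi\|^2+2\langle T_1^*\xi,T_2\xi\rangle\le\|T_2\xi\|^2.\end{aligned}$$
The distortion is therefore at most $(1+\rho+\rho^2)\delta\le(3+\epsilon)\delta$.

**Proof of (3).** Take $N=1+1/\epsilon$, so that $\rho=1+\epsilon$. The function
$$h_w(t)=\mathbb E[\log(1+t\,p(w|X))\mid W=w]$$
increases continuously and strictly from $0$ to $\infty$. Give each edge the label $a=\lfloor h_w(r(w,z))\rfloor+1$ and the key $\tau(w,a)=h_w^{-1}(a)\ge r(w,z)$. By (1) and $\mathbb E[1/r(X,Z)]\le1$,
$$M:=\mathbb Ea\le1+\mathbb E\log(1+r(X,Z))\le\pi(\delta)+2.$$

Apply Lemma 3, with fibers given by $z$, to move to an edge $E_2=(W',Z)$ with label $a'$. Set $V=(W',a')$, $g(V)=y(W')$, $\Gamma=NM$, and
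$$\nu(w',a')=p(w')e^{-a'/M}/M,\qquad\mu(w',a')=N\tau(w',a')p(w').$$
Since $\mathbb Ea'\le\rho M\le2M$, we have $p(W')\lesssim M\nu(V)$. Conditions (A) and (B) now follow from (5).

For (C), note that
$$\tau(V)p(W|X)\le1+\tau(W,a)p(W|X)\lesssim1+r(W,Z)p(W|X)\le1+r(X,Z)\lesssim r(X,Z).$$
In the second step the ratio is at least 1. Its logarithm has conditional mean $a-h_W(r(W,Z))\le1$ given $(W,Z)$.

The distortion is $\mathbb E\|\xi_1-\xi_2\|^2\le(1+\rho)\delta$, by properties 2 and 4 of Lemma 3. ∎

### D. Proof of Proposition 4

Here $k$ is fixed and $N\to\infty$ through multiples of $k$. The terms $o(1)$ and $O(1/N)$ may depend on $k$, but are uniform over deterministic mechanisms with distortion at most 3.

**The model.** A record has $N/k$ positions of each type $j\in\{1,\dots,k\}$. The symbols of type $j$ are $\alpha=(j,v)$, with $1\le v\le2^j$. Define two distributions on the set of all symbols by
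$$\theta_{(j,v)}=\frac{2^{-j}}k,\qquad\phi_{(j,v)}=\frac1k\cdot\frac{2^{-kv}}{\sum_{u=1}^{2^j}2^{-ku}}.$$
The record $S$ has independent entries, and a position of type $j$ carries $(j,v)$ with probability $k\phi_{(j,v)}$. Let $J$ be an independent uniform position. The observation $W$ is $S$ with entry $J$ erased, identified with $Y=\sum_{i\ne J}e_{i,S_i}$.

Call a record *typical* if each $\alpha$ occurs $N\phi_\alpha(1\pm N^{-1/3})$ times. By Hoeffding's inequality, $W$ and all its completions are typical except with probability $\exp(-\Omega(N^{1/3}))$.

Since $\phi$ is rational, we can fix $b$ such that every $s_\alpha:=b\phi_\alpha^2-1$ is a nonnegative integer. Put $s=\sum_\alpha s_\alpha$. Given a typical $W$, sample $s_\alpha$ positions carrying $\alpha$, uniformly with replacement, for every $\alpha$. Append $J$ and shuffle the list uniformly. Call the result $X_2$. For atypical $W$, put $X_2=(J,\dots,J)$.

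Let $X_1=J$. The secret is $X=(B,X_B)$, where $B$ is an independent fair choice from $\{1,2\}$. For any release $U$,
$$H(X|U)=\log2+\tfrac12\big[H(J|U)+H(X_2|U)\big].\tag{9}$$
Counting lists gives $H(X_2|W)=H_0+o(1)$, where
$$H_0=\log\frac{(s+1)!}{\prod_\alpha s_\alpha!}+\sum_\alpha s_\alpha\log(N\phi_\alpha).$$

For a complete record $z$, define $Q_z(i)=\theta_{z_i}/(N\phi_{z_i})=O(1/N)$. If $z$ is typical, the sum of $Q_z$ over the positions of any one type is $1/k+o(1)$.

**Step 1: a randomized release.** Let $Z$ fill the gap with a uniform symbol of the correct type. The distortion is 1, and $Z_J\sim\theta$. Since $P(J=i,Z=z)=P_S(z)Q_z(i)$,
$$H(J|Z)=\log N+H(\theta)+\sum_\alpha\theta_\alpha\log\phi_\alpha+o(1).$$
For typical $W$, the pair $(X_2,Z)$ identifies $Z_J$ as the symbol $\alpha$ that is listed $s_\alpha+1$ times. Thus $H(J|X_2,Z)\le\sum_\alpha\theta_\alpha\log(b\phi_\alpha^2)+o(1)$. By the chain rule, $H(X_2|Z)=H(J|Z)+H(X_2|W)-H(J|X_2,Z)$. The terms involving $\log\phi_\alpha$ cancel, and
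$$H(J|Z)+H(X_2|Z)\ge H_*-o(1),\qquad H_*:=H_0+2\log N+2H(\theta)-\log b.\tag{10}$$

**Step 2: the excess leakage of a deterministic release.** Let $U=f(W)$ have distortion at most $C$. Draw a copy of $W$ that is conditionally independent of the data given $U$, and complete it by a fixed rule to obtain a record $R$. The two copies have mean squared distance at most $2C\le6$. So the expected number of unerased positions at which $W$ differs from $R$ is at most 4.

Put $\alpha=R_J$. Its type is uniform, so $\mathbb E\log(1/\theta_\alpha)=H(\theta)$, and hence $H(\alpha)\le H(\theta)$.

With probability $1-O(1/N)$, both $W$ and $R$ are typical and they agree at all $s$ sampled positions. On this event, the symbols of $R$ along $X_2$ have counts $(s_\beta)_\beta$, with one extra copy of $\alpha$. The number of such lists is $e^{H_0+o(1)}N\phi_\alpha/(s_\alpha+1)$. There are only $N^{s+1}$ lists in all, so the exceptional event contributes $o(1)$ to the entropy. Therefore
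$$H(X_2|U)=H(X_2|U,R)\le H(\theta)+H_0+\log(N/b)-\mathbb E\log\phi_\alpha+o(1).$$

Define $K=P(J|U)/Q_R(J)$. Then
$$H(J|U)=\log N+H(\theta)+\mathbb E\log\phi_\alpha-\mathbb E\log K.$$
Adding the last two displays and using (9) and (10), we get
$$I(X;U)-I(X;Z)\ge\tfrac12\mathbb E\log K-o(1).\tag{11}$$
Moreover, $\mathbb E[1/K]\le\mathbb E\sum_iQ_R(i)=1+o(1)$. Since $\log^+x\le x/e$, for large $N$ we have
$$\mathbb E\log K\ge\tfrac12\Pr[K>\sqrt k]\,\log k-1.\tag{12}$$

**Step 3: inputs with small $K$ are spread out.** Fix $U=u$ and a typical $R$. Call an input $w$ in this cell *regular* if $K\le\sqrt k$. Let $\sigma(w)$ be $w$ completed by $R_J$. If $J$ has type $j$, then
$$p(w)=2^jP_S(\sigma(w))\,Q_R(J).$$
For regular $w$ we have $p(w)/P(u)\le P(J|u)\le\sqrt k\,Q_R(J)$, and so
$$2^jP_S(\sigma(w))\le\sqrt k\,P(u).\tag{13}$$
All inputs with given values of $\sigma$ and $j$ together have probability at most $(2/k)\,2^jP_S(\sigma)$.

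A *line* is the set of complete records that agree with a given record outside one given position. As $\sigma$ ranges over a line and $j$ over the types, the numbers $2^jP_S(\sigma)$ are a common constant times the distinct powers $2^{j-kv}$. Those satisfying (13) sum to at most $2\sqrt k\,P(u)$. Consequently, the subprobability measure
$$m(\cdot)=\Pr[W\text{ regular},\ \sigma(W)\in\cdot\mid U,R]$$
gives every line, and hence every point, mass at most $\eta=4/\sqrt k$.

Let $\mathcal B(\sigma)$ be the Hamming ball of radius 1. By the Cauchy–Schwarz inequality,
$$\Big(\sum_\sigma m(\sigma)\,m(\mathcal B(\sigma))\Big)^2\le\sum_{\sigma_1,\sigma_2}m(\sigma_1)\,m(\sigma_2)\,m\big(\mathcal B(\sigma_1)\cap\mathcal B(\sigma_2)\big)\le3\eta.\tag{14}$$
For the last step, the diagonal contributes at most $\eta$. Balls with distinct centers meet in a line, in two points, or not at all, so the remaining terms contribute at most $2\eta$.

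**Step 4: conclusion.** Draw $W_1,W_2$ independently given $(U,R)$. For any position $i$, the conditional probability that $W_1$ is regular and $J_1=i$ is at most $\sqrt k\,Q_R(i)=O(1/N)$. On average, $W_2$ is erased or differs from $R$ in at most 5 positions. The same statements hold with the indices exchanged.

So, outside an event of probability $O(1/N)$, if both inputs are regular then $J_1\ne J_2$, and both completions agree with $R$ at $J_1$ and $J_2$. In that case
$$\|Y_1-Y_2\|^2=2+2\,d_H(\sigma(W_1),\sigma(W_2)).$$
By (14), the probability that $R$ is typical, both inputs are regular, and $d_H\le1$ is at most $\sqrt{3\eta}\le4k^{-1/4}$. The remaining regular pairs have squared distance at least 6. Hence
$$2C\ge\mathbb E\|Y_1-Y_2\|^2\ge6\big(1-2\Pr[K>\sqrt k]-4k^{-1/4}-o(1)\big),$$
that is,
$$\Pr[K>\sqrt k]\ge\frac{3-C}6-2k^{-1/4}-o(1).$$

Substitute this into (12) and (11), and use $k^{-1/4}\log k\le4/e$. For large $N$, every deterministic release with distortion at most $C$ satisfies
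$$I(X;U)-I(X;Z)\ge\frac{3-C}{24}\log k-2.$$
Since $\pi(1)\le I(X;Z)$, the proposition follows. ∎
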